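# Best-Case Rates for Effects-Nested Mixture Regression with Many Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract:** In effects-nested heterogeneity analysis, $K$ latent subgroups differ in $s_1$ leading variables and in $s_2$ weaker, level-specific variables, out of $p$ candidates. The available squared error bound for the latter is $K^3s_2\log p/n$. We determine how far it can be improved under a standard Gaussian design, with bounded coefficient norms and intercepts, and variances bounded above and below. Suppose the subgroup parameters lie in an affine space of dimension $d$, and let $m$ be the least integer with $\binom{d+m}{d}\ge K$. Wherever the subgroups are placed, the local minimax risk is at least $ce^{cm}K^2s_2(K+\log p)/n$, provided $K\ge48$, $p\ge4(s_1+s_2)^2$ and $n$ is large. Near an explicit lattice configuration, this rate is attained up to the constants $c$. Thus, at a fixed $p$-to-noise scale $\log p\lesssim K$, a cubic dependence on $K$ is achievable exactly when $K$ is polynomial in $d+1$, and a polynomial dependence exactly when $d\gtrsim\log K$. Weaker lower bounds are proved for growing signals and sub-Gaussian designs.

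*Key words and phrases:* Fisher information, Finite mixture regression, Local minimax risk, Nested effects.

## 1. Introduction

Finite mixture regression (FMR) is a standard tool for finding subgroups with different regression relationships. Wang, Zhang and Ma (2025), hereafter WZM, fit it at several resolutions. Their lower-level coefficients split into leading effects $\alpha$, on $s_1$ variables, and level-specific effects $\gamma$, on $s_2$ further variables. With $s=s_1+s_2$ and $K$ lower-level subgroups, their Theorem 1 gives, under regularity conditions, a local maximizer with squared errors
$$K^3s\log p/n\ \text{ overall},\qquad K^3s_2\log p/n\ \text{ for }\gamma. \tag{1.1}$$
The number $K$ may diverge, and the second rate does not involve $s_1$.

With observed labels, the variance would grow only as $K^2$. One may therefore ask whether $K^3$ is a product of the proof. One may also ask whether a small set of leading variables is really harmless, since these variables have to tell the subgroups apart. A single hard example answers neither question, because regularity conditions can exclude it. We therefore prove a lower bound at *every* configuration of subgroups, and then construct a configuration that attains it.

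Several earlier studies are relevant. Chen, Yi and Caramanis (2014) obtain minimax rates for two components. Kwon and Caramanis (2020) analyze EM when the signal-to-noise ratio is about $K$ or larger, and ask for lower bounds below that level. Diakonikolas and Kane (2020, Section 8.11) construct one-dimensional regression mixtures that need $\exp(\Omega(K^{2/3}))$ samples to distinguish. In contrast, the joint density can be learned in polynomial time (Cao, Qi and Wang, 2027). For Gaussian location mixtures, the hardness of low dimension is established by Anderson et al. (2014), Regev and Vijayaraghavan (2017) and Qiao et al. (2022). We borrow from that literature the comparison of $K$ with the number of low-degree polynomials. Approximation bounds for kernel eigenvalues (Belkin, 2018), Fourier bounds in the opposite direction (Narcowich and Ward, 1991), and extremal lattice designs (Janz, Akhavan and Tsybakov, 2026) are also related to our arguments.

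Our results differ from these in three ways. First, the mixture lower bounds above concern specially chosen or random components, whereas ours hold for all placements and mixing probabilities. Second, we identify the polynomial factor in $K$ as well as the order of the exponent, uniformly in the dimension. Third, this precision requires a bound on the Fisher information itself, whose denominator can be very small. We obtain one from a dimension-free posterior inequality (Lemma 2), which is to our knowledge new.

## 2. Model

### 2.1 Data and Model Settings

We observe $n$ independent copies of $(x,y)$, with $x\in\mathbb R^p$ and conditional density
$$f_\theta(y\mid x)=\sum_{k=1}^K\pi_k\phi_k,\qquad \phi_k=\frac{\phi(u_k)}{\sigma_k},\qquad u_k=\frac{y-\mu_k-x^\top\beta_k}{\sigma_k},$$
where $\phi$ is the standard normal density. The parameter $\theta$ is the $K\times(p+3)$ matrix with rows $(K\pi_k,\sigma_k^2,\mu_k,\beta_k^\top)$. The slope columns in a set $\mathcal S_1$ of size $s_1$ form $\alpha$, and the remaining slope columns form $\gamma$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. Throughout, $K\ge48$, $1\le d\le p$ and $R\ge1$.

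**Condition 1.** For all $k$, $1\le\sigma_k\le2$, $|\mu_k|\le R$ and $\|\beta_k\|\le R$. The points $(\sigma_k^2,\mu_k,\beta_k)$ lie in an affine space of dimension at most $d$.

**Condition 2.** $x\sim N(0,I_p)$.

**Condition 2′.** $P(|a^\top x|>t\|a\|)\le2e^{-t^2/2}$ for all $a$ and all $t>0$.

Write $\Theta(K,d,R)$ for the parameters satisfying Condition 1. With $s$ active variables, one can always take $d\le s+2$. Condition 2 implies Condition 2′. The constants $c,C>0$ are absolute unless stated otherwise, and may change between lines.

For a center $\theta$ with $\gamma=0$, let $\mathcal N(\theta,r)$ contain all parameters within distance $r$ of $\theta$ whose $\gamma$ has at most $s_2$ nonzero columns. The set of these columns is $\mathcal S_2$.

### 2.2 Information for One Variable

Put $\phi_k'=\partial\phi_k/\partial y$. When everything else is known, the Fisher information $G_j$ for the $K$ coefficients of variable $j$ is given by
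$$v^\top G_jv=E\Big[x_j^2\int\frac{(\sum_k\pi_kv_k\phi_k')^2}{f_\theta}\,dy\Big].$$
Let $h=\lceil K/8\rceil$, and let $\lambda_h$ denote the $h$-th smallest eigenvalue. Define
$$\Lambda(\theta)=1/\max_j\lambda_h(G_j).$$
Thus every variable has at least $K/8$ orthogonal contrasts whose variance bound is at least $\Lambda(\theta)/n$. With observed labels, equal weights and unit variances, the analogous quantity equals $K$. Finally, define
$$m=\min\Big\{l:\binom{d+l}{d}\ge K\Big\},\qquad g=\min(m,d),\qquad \mathcal E=g+m/R\le2m.$$

## 3. Statistical Properties

**Theorem 1.** *Under Conditions 1 and 2, there is $c_R>0$, depending only on $R$, such that*
$$\Lambda(\theta)\ge c_RK^2e^{c_Rm}.$$

No separation or balance is assumed. The next theorem converts information into finite-sample limits.

**Theorem 2.** *Assume Conditions 1 and 2′. Let $\mathcal T$ be a set of variables, $1\le s_0\le|\mathcal T|$ and $0<r\le1/2$. The data are generated after adding to the slopes of a known $\theta$ an unknown matrix $\Delta$. It has $\|\Delta\|\le r$ and at most $s_0$ nonzero columns, all in $\mathcal T$.*

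1. *(Estimation): With $D=s_0\{K+\log(|\mathcal T|/s_0)\}$,*
$$\inf_{\widehat\Delta}\sup_\Delta E\|\widehat\Delta-\Delta\|^2\ge c\min\Big\{\frac{\Lambda(\theta)D}{n},\ K\sqrt{\frac Dn},\ r^2\Big\}.$$
2. *(Selection): Let $|\mathcal T|\ge4$. Suppose $\Delta$ has one nonzero column, with squared norm*
$$c\min\Big\{\frac{\Lambda(\theta)\log|\mathcal T|}{n},\ K\sqrt{\frac{\log|\mathcal T|}{n}},\ r^2\Big\}.$$
*Then every procedure misidentifies that column with probability at least $1/4$, for some such $\Delta$.*

**Theorem 3.** *Assume Condition 2, $d\le s_1$ and $s_2\ge1$. For an absolute constant $C_0$, put*
$$L=K^2e^{C_0\mathcal E},\qquad r=e^{-C_0\mathcal E}/\sqrt s.$$
*The configuration $\theta^\circ\in\Theta(K,d,R)$ of Section 4 has $\Lambda(\theta^\circ)\le L$. For every $n$ and every $\theta\in\mathcal N(\theta^\circ,r)$, the estimator of Section 4 satisfies:*

1. *(Overall error): $E\|\widehat\theta-\theta\|^2\le L(Ks+s_2\log p)/n$;*
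2. *(Level-specific error): $E\|\widehat\gamma-\gamma\|^2\le Ls_2(K+\log p)/n$;*
3. *(Selection): If each nonzero column of $\gamma$ has squared norm at least $4L(K+\log p)/(\varepsilon n)$, then thresholding the columns of $\widehat\gamma$ recovers $\mathcal S_2$ with probability at least $1-\varepsilon$.*

**Corollary 1.** *In the setting of Theorem 3, let constants depend on $R$. Suppose $p\ge4s^2$ and $n\ge K^2e^{Cm}s(Ks+s_2\log p)$. Minimize the minimax risk on $\mathcal N(\theta,r)$ over all centers $\theta\in\Theta(K,d,R)$ with $\gamma=0$. The result is*
$$e^{\Theta(m)}\,\frac{K^2(Ks+s_2\log p)}{n}\ \text{ for all slopes},\qquad e^{\Theta(m)}\,\frac{K^2s_2(K+\log p)}{n}\ \text{ for }\gamma,$$
*where $e^{\Theta(m)}$ denotes a factor between $ce^{cm}$ and $e^{Cm}$.*

The proofs are in the Supplementary Materials below. The standard bounds $(a/b)^b\le\binom ab\le(ea/b)^b$ give $m\asymp dK^{1/d}$ for $d\le\frac12\log K$. Together with $\binom{d+m}{d}\le(d+1)^m$, they yield three regimes for fixed $R$.

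| Regime | Degree $m$ | Smallest possible $K\Lambda(\theta)$ |
|---|---|---|
| $K\le(d+1)^{O(1)}$ | $O(1)$ | of order $K^3$ |
| $d\gtrsim\log K$ | $O(\log K)$ | polynomial in $K$ |
| $d=o(\log K)$ | $\asymp dK^{1/d}$ | $\exp\{\Theta(dK^{1/d})\}$ |

The conditions in the first two rows are also necessary for the stated growth.

**Remarks:** For bounded $m$, the second rate in (1.1) can be improved by a factor of order $\min(K,\log p)$. No placement of the subgroups permits more, and the cube cannot be removed. The cube persists even when the support is known: take $\mathcal T$ to be the support in Theorem 2.

The rate for $\gamma$ does depend on the leading variables, and having few of them makes estimation harder. With common variances and intercepts, a center with $\gamma=0$ has $d\le s_1$. If $s_1$ is fixed, the variance factor for $\gamma$ is then at least $\exp(cK^{1/s_1})$, even when $\alpha$ is known.

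## 4. Computation

**The configuration.** Relabel the variables so that the first $d$ belong to $\mathcal S_1$. Put $q=\lceil6m/g\rceil$ and $R'=\min(R,q)$. Choose distinct vectors $a_1,\dots,a_K\in\{0,\dots,q\}^d$, each with exactly $g$ nonzero entries. This is possible because
$$\binom dgq^g\ge\Big(\frac{6\max(m,d)}{g}\Big)^g\ge\Big(\frac{e(m+d)}{g}\Big)^g\ge\binom{m+d}{g}\ge K.$$
Pad these vectors with zeros, and define $\theta^\circ$ by
$$\pi_k=1/K,\qquad\sigma_k=1,\qquad\mu_k=0,\qquad\beta_k=R'a_k/(q\sqrt g).$$

**The estimator.** Let $\nabla f_\circ$ be the gradient of $f_\theta$ at $\theta^\circ$, with all entries of $\theta$ treated as free. Define
$$J=E\int\nabla f_\circ\nabla f_\circ^\top dy,\qquad\psi=J^{-1}\nabla f_\circ,\qquad M(\theta)=E_\theta\psi,$$
where matrices are vectorized as needed. Let $\mathcal A$ consist of the first three columns of $\theta$ and the slope columns in $\mathcal S_1$. For a matrix $Z$, put
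$$\|Z\|_*=\max\Big\{\frac{\|Z_{\mathcal A}\|}{\varrho},\ \max_{j\notin\mathcal A}\|Z_{\cdot j}\|\Big\},\qquad\varrho^2=\frac{K(s_1+3)}{K+\log p}.$$
With $\bar\psi$ the sample mean of $\psi$, let $\widehat\theta$ minimize $\|\bar\psi-M(\theta)\|_*$ over $\mathcal N(\theta^\circ,r)$. The weights, variances, intercepts and leading effects are all estimated. The estimator is local, since it uses $\theta^\circ$, but the radius $r$ does not depend on $n$ or $p$.

## 5. Extension: Growing Signals and Other Designs

**Theorem 4.** *Under Conditions 1 and 2′, with an absolute constant $c$,*
$$\Lambda(\theta)\ge c\max\Big\{K,\ \frac{K^2}{R\sqrt{\log K}},\ e^{cm/R}\Big\}.$$
*Consequently, under Condition 2 and uniformly in $R\ge1$,*
$$c\,(Ke^{m/R})^{c}\le\inf_{\theta\in\Theta(K,d,R)}\Lambda(\theta)\le(Ke^{m/R})^{C}.$$

Under Condition 2 with $d\le\frac12\log K$, some configuration therefore has a polynomial variance factor if and only if $R\gtrsim dK^{1/d}/\log K$. In any dimension, matching the accuracy of labeled data requires $R\gtrsim K/\sqrt{\log K}$.

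WZM assume bounded design entries. A bounded design on a fixed number $s$ of variables satisfies Condition 2′ after rescaling. So with bounded coefficients and fixed $s$, the variance factor is at least $c\exp(cK^{1/(s+2)})$ for those designs too, with $c$ depending on $s$ and the bounds.

## 6. Discussion

The number of subgroups that an effects-nested analysis can resolve is limited by the dimension of its leading effects. Our results do not contradict the theorem of WZM, whose further conditions may exclude difficult configurations. They show that, at bounded signal strength, no choice of conditions can make the rates better than those above.

Some questions remain. The constants in the exponent are not matched. The selection bounds match only for large $n$ and $K\lesssim\log p$. The upper bound is local, assumes a Gaussian design, and concerns the lower-level model. We make no claim about its computational cost.

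## Supplementary Materials

### S1 Proofs of Theorems 1 and 4

Write $f=f_\theta$. Let $\mathcal I=\{k:\pi_k\le2/K\}$, so that $|\mathcal I|>K/2$. Put
$$H(x,y)=\frac K2\sum_{k\in\mathcal I}\frac{\pi_k^2(\phi_k')^2}{f}.$$
Since $|\phi_k'|\le|u_k|\phi_k$ and $\pi_k\phi_k\le f$,
$$H\le\sum_k\frac{\pi_k\phi_k}{f}\,u_k^2\phi(u_k)\le C,\qquad H\le K\sum_k\pi_ku_k^2\phi_k. \tag{S.1}$$

**Lemma 1.** *Assume Conditions 1 and 2′. Let $T,\eta>0$, $\mathcal X\subseteq\mathbb R^p$ and $A=\{(x,y):x\in\mathcal X,\ f\ge\eta\}$. Then*
$$\frac{K^2}{\Lambda(\theta)}\le C\max_jE\Big[x_j^2\int H1_{A^c}dy\Big]+\frac C\eta\max_{j,k}E\Big[x_j^21_{\mathcal X}\Big\{e^{-m/2+CT^2+CT(R+|x^\top\beta_k|)}+e^{-T^2/2}\Big\}\Big].$$

*Proof.* Let $\ell=\lfloor m/4\rfloor$. The polynomials of degree below $\ell$ in $d$ variables form a space of dimension less than $K/4$. This is clear for $\ell=0$, and otherwise follows from
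$$4\binom{d+\ell-1}{d}\le\binom{d+4\ell-1}{d}<K.$$
Let $U$ consist of the vectors $v$ supported on $\mathcal I$ such that $\sum_k\pi_kv_kP(\sigma_k^2,\mu_k,\beta_k)=0$ for every polynomial $P$ of degree below $\ell$. By Condition 1, $\dim U\ge K/4$. For an orthonormal basis $(v^{(b)})$ of $U$ and any complex $z_k$, Bessel's inequality gives
$$\sum_b\Big|\sum_k\pi_kv_k^{(b)}z_k\Big|^2\le\sum_{k\in\mathcal I}\pi_k^2|z_k|^2\le\frac2K\sum_k\pi_k|z_k|^2. \tag{S.2}$$

We bound the trace $B_j=\sum_bv^{(b)\top}G_jv^{(b)}$. By (S.2), the region $A^c$ contributes at most $(2/K)E[x_j^2\int H1_{A^c}dy]$.

On $A$, bound $1/f$ by $1/\eta$ and extend the integral to all $y$. Plancherel's identity gives
$$\int\Big(\sum_k\pi_kv_k\phi_k'\Big)^2dy=\frac1{2\pi}\int t^2\Big|\sum_k\pi_kv_ke^{W_k}\Big|^2dt,\qquad W_k=\mathrm it(\mu_k+x^\top\beta_k)-\frac{\sigma_k^2t^2}{2}.$$
For $|t|>T$, use (S.2) and $|e^{W_k}|^2\le e^{-t^2}$.

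For $|t|\le T$, note that $W_k$ is linear in $(\sigma_k^2,\mu_k,\beta_k)$. For $v\in U$, we may therefore replace $e^{W_k}$ by $e^{W_k}-\sum_{l<\ell}W_k^l/l!$. Since $\operatorname{Re}W_k\le0$, this remainder has modulus at most $|W_k|^\ell/\ell!\le e^{-\ell+e|W_k|}$. Apply (S.2) again, with $|W_k|\le2T^2+T(R+|x^\top\beta_k|)$ and $2\ell\ge m/2-2$.

It follows that $KB_j$ is at most the right side of the claimed inequality. Fewer than $K/8$ eigenvalues of the compression of $G_j$ to $U$ exceed $8B_j/K$. Hence $\lambda_h(G_j)\le8B_j/K$ by the Courant–Fischer theorem. ∎

The next lemma controls the tails in $y$ without any dependence on $K$ or the dimension. Sub-Gaussian tails of $y$ alone would not suffice: the closely related $\chi^2$-information of a Gaussian channel can be infinite for a sub-Gaussian input (Goldfeld et al., 2020). The proof uses integration by parts and concentration of a free energy, as in spin glass theory (Talagrand, 2011).

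**Lemma 2.** *Under Conditions 1 and 2, $EH(x,y)\le Ce^{-cy^2}$ for every $y$, with constants depending only on $R$.*

*Proof.* By (S.1) and symmetry, it suffices to treat large positive $y$, in particular $y\ge2R$. Let $\nu_k$ be probability weights proportional to $\pi_k/\sigma_k$. For $\lambda\in[1,3/2]$, put
$$Z_\lambda=\sum_k\nu_ke^{-\lambda u_k^2/2},\qquad w_k=\nu_ke^{-\lambda u_k^2/2}/Z_\lambda,\qquad F_\lambda=\sqrt{-2\log Z_\lambda}.$$
Write $\langle\cdot\rangle$ for averaging over $k$ with weights $w_k$. Since $u^2\phi(u)\le Ce^{-u^2/4}$, (S.1) gives $H\le CZ_{3/2}/Z_1$.

*Step 1: the mean.* Put $b_k=\beta_k/\sigma_k$. Then $\|b_k\|\le R$ and $u_k+b_k^\top x=(y-\mu_k)/\sigma_k\ge y/4$. Also, $\nabla_xw_k=\lambda w_k(u_kb_k-\langle ub\rangle)$. Gaussian integration by parts gives
$$E\langle b^\top x\rangle=\lambda E\big[\langle u\|b\|^2\rangle-\langle b\rangle^\top\langle ub\rangle\big]\le3R^2E\langle|u|\rangle.$$
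Hence $y/4\le4R^2E\langle|u|\rangle$, and so $E\langle u^2\rangle\ge y^2/(256R^4)$. Since $\partial_\lambda F_\lambda^2=\langle u^2\rangle$,
$$E(F_{3/2}^2-F_1^2)\ge c_1y^2,\qquad c_1=1/(512R^4). \tag{S.3}$$

*Step 2: concentration.* The inequality $\sum_kw_k\log(w_k/\nu_k)\ge0$ is equivalent to $\lambda\langle u^2\rangle\le F_\lambda^2$. Thus
$$\|\nabla_xF_\lambda^2\|=2\lambda\|\langle ub\rangle\|\le2\sqrt\lambda\,RF_\lambda,$$
and $F_\lambda$ is $\sqrt\lambda R$-Lipschitz. The Gaussian Poincaré and concentration inequalities (Boucheron, Lugosi and Massart, 2013) give
$$\operatorname{Var}F_\lambda\le3R^2/2,\qquad P(|F_\lambda-EF_\lambda|>\epsilon y)\le2e^{-\epsilon^2y^2/(3R^2)}.$$
By Jensen's inequality, $EF_\lambda^2\le\lambda\sum_k\nu_kEu_k^2\le Cy^2$. So for $\epsilon\le1$, outside an event of probability at most $4e^{-\epsilon^2y^2/(3R^2)}$,
$$|F_\lambda^2-EF_\lambda^2|\le C\epsilon y^2+C\quad\text{for }\lambda=1\text{ and }\lambda=3/2.$$
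Take $\epsilon$ small and $y$ large, both depending only on $R$. Outside that event, (S.3) gives $Z_{3/2}/Z_1\le e^{-c_1y^2/4}$. On the event, the ratio is at most one. ∎

*Proof of Theorem 1.* Constants here depend on $R$. In Lemma 1, take $\mathcal X=\mathbb R^p$ and $T^2=c_2m$. By Cauchy–Schwarz,
$$E\big[x_j^2e^{CT(R+|x^\top\beta_k|)}\big]\le Ce^{CT^2}.$$
For small $c_2$, the second term in Lemma 1 is therefore at most $C\eta^{-1}e^{-c_3m}$, for some $c_3>0$. Set $\eta=e^{-c_3m/2}$.

For $0<\epsilon\le1/(6R^2)$, convexity gives
$$Ef^{-\epsilon}\le\sum_k\pi_kE\phi_k^{-\epsilon}\le Ce^{2\epsilon y^2}.$$
Hence $P\{f(y\mid x)<\eta\}\le C\eta^\epsilon e^{2\epsilon y^2}$. Hölder's inequality, $H\le C$ and Lemma 2 yield
$$E[x_j^2H1_{\{f<\eta\}}]\le C(EH)^{1/4}P(f<\eta)^{1/4}\le C\eta^{\epsilon/4}e^{-(c-2\epsilon)y^2/4}.$$
Choose $\epsilon\le c/4$ and integrate over $y$. Both terms in Lemma 1 are then at most $Ce^{-c'm}$. ∎

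*Proof of Theorem 4.* First take $\mathcal X$ empty in Lemma 1. By (S.1), $\int H\,dy\le K$, which gives $\Lambda(\theta)\ge cK$.

Next let $Q=\max_k|x^\top\beta_k|$, so that $EQ^2\le CR^2\log K$. Use the first bound in (S.1) for $|y|\le R+Q+4\sqrt{\log K}$. Elsewhere every $|u_k|$ exceeds $2\sqrt{\log K}$, and we use the second bound. This gives $\int H\,dy\le C(R+Q+\sqrt{\log K})$. Lemma 1 and Cauchy–Schwarz give $K^2/\Lambda(\theta)\le CR\sqrt{\log K}$.

For the exponential bound, put $T^2=c_1m/R$ with $c_1$ a small absolute constant. We may assume $T\ge1$, since otherwise the first bound suffices. Take $\mathcal X=\{Q\le RT\}$ and $\eta=e^{-T^2/4}$. On $\mathcal X$, the first exponent in Lemma 1 is at most $-m/2+CRT^2\le-T^2/2$. The second term of the lemma is thus at most $Ce^{-T^2/4}$.

In the first term, $x\notin\mathcal X$ contributes at most $CK\,P(\mathcal X^c)^{1/2}\le CK^{3/2}e^{-T^2/4}$. Where $f<\eta$, we have $\pi_k\phi_k\le\sqrt{\eta\phi_k}$, so by (S.1) that region contributes at most $CK^2\sqrt\eta$. Altogether, $\Lambda(\theta)\ge ce^{T^2/8}$.

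The final upper bound follows from Lemma 3 below, because $K>\binom{d+m-1}{d}\ge2^{g-1}$. ∎

### S2 Proof of Theorem 2

We use the generalized Fano inequality (see Chen, Guntuboyina and Zhang, 2016). If a prior gives mass at most $e^{-\Xi}$ to every ball of radius $\epsilon$, then any estimator is within $\epsilon$ of the parameter with probability at most $(I+\log2)/\Xi$. Here $I$ is the mutual information between the parameter and the data.

*The prior.* For each $j$, choose an $h$-dimensional subspace $V_j$ on which $v^\top G_jv\le\|v\|^2/\Lambda(\theta)$. Form $s_0$ disjoint blocks in $\mathcal T$, each of size $b=\lfloor|\mathcal T|/s_0\rfloor$. Independently in each block, draw $j$ uniformly, draw $v$ uniformly from the unit sphere of $V_j$, and set $\Delta_{\cdot j}=\delta v$. All other columns are zero. Put $\rho=s_0\delta^2=\|\Delta\|^2$, and require $\rho\le r^2$. Since $Ev_k^4\le3/h^2$, each row satisfies $E\|\Delta_{k\cdot}\|^4\le3\rho^2/h^2$.

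*The information.* Let $z_k=\Delta_{k\cdot}x/\sigma_k$. The perturbed density $f_\Delta$ satisfies
$$f_\Delta-f=-\sum_jx_j\sum_k\pi_k\Delta_{kj}\phi_k'+\sum_k\pi_k\phi_k\big(e^{u_kz_k-z_k^2/2}-1-u_kz_k\big).$$
We square each term, divide by $f$, integrate over $y$, and average over $x$ and the prior. For the first term, cross terms between blocks vanish by independence and sign symmetry. The result is at most $\rho/\Lambda(\theta)$.

For the second term, Cauchy–Schwarz gives at most $\sum_k\pi_kE(e^{z_k^2}-1-z_k^2)$. Given $\Delta$, Condition 2′ implies $Ez_k^{2l}\le2^{l+1}l!\,\|\Delta_{k\cdot}\|^{2l}$. As $\|\Delta_{k\cdot}\|^2\le1/4$, the sum is at most $16\sum_k\pi_kE\|\Delta_{k\cdot}\|^4$. Since $I$ is at most $n$ times the average $\chi^2$-divergence from $f$,
$$I\le Cn\{\rho/\Lambda(\theta)+\rho^2/K^2\}. \tag{S.4}$$

*Estimation.* Within a block, a ball of radius $\delta/4$ meets at most one of the $b$ spheres. The intersection lies in a cap $\{v^\top v_0\ge7/8\}$. A cap $\{v^\top v_0\ge a\}$ has measure at most $e^{-ha^2/2}$ (Ball, 1997, Lemma 2.2). We may therefore take $\Xi=\log b+h/3\ge2$, and then $s_0\Xi\asymp D$.

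Let $\rho$ be a small constant times the minimum in part 1. By (S.4), $I\le s_0\Xi/4$. By independence, the mutual informations of the individual blocks sum to at most $I$. Averaged over blocks, the probability of an error at most $\delta/4$ is thus at most $1/4+(\log2)/2<0.6$. The Bayes risk is at least $\rho/40$.

*Selection.* Take $s_0=1$, and let $\rho$ be the stated squared norm. Then (S.4) gives $I\le\frac14\log|\mathcal T|$. By Fano's inequality, the column is identified with probability at most $1/4+\log2/\log|\mathcal T|\le3/4$. ∎

### S3 Proofs of Theorem 3 and Corollary 1

Let $\|\cdot\|_{\mathcal H}$ be the norm of $L^2(P_x\otimes dy)$. Let $\dot f_\theta[\Delta]$ be the derivative of $f_\theta$ in the direction $\Delta\in\mathbb R^{K\times(p+3)}$, and write $\dot f_\circ$ for its value at $\theta^\circ$.

**Lemma 3.** *Under Condition 2, $\|\dot f_\circ[\Delta]\|_{\mathcal H}^2\ge\|\Delta\|^2/L_0$, where $L_0=K^2e^{C\mathcal E}$. Since $f_{\theta^\circ}\le1$, it follows that $\Lambda(\theta^\circ)\le L_0$.*

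*Proof.* *Step 1: one variable.* Let $\xi\sim N(0,1)$, $0<\omega\le1$ and $\kappa=e^{-2\pi^2/\omega^2}$. We claim that the Gram matrix of
$$\{e^{\mathrm il\omega\xi},\ \xi e^{\mathrm il\omega\xi}:0\le l\le q\}$$
is at least $\kappa I$. A linear combination has the form $P(\omega\xi)+\xi Q(\omega\xi)$, where $P$ and $Q$ are trigonometric polynomials. On $[-2\pi,2\pi]$, the density of $\omega\xi$ is at least $\kappa/\sqrt{2\pi}$.

Pair each $u\in[0,2\pi]$ with $u-2\pi$. The matrix with rows $(1,u/\omega)$ and $(1,(u-2\pi)/\omega)$ has determinant of modulus $2\pi/\omega$. Its squared Frobenius norm is at most $2(2\pi/\omega)^2$, so its smallest squared singular value is at least $1/2$. Hence
$$E|P(\omega\xi)+\xi Q(\omega\xi)|^2\ge\frac{\kappa}{2\sqrt{2\pi}}\int_0^{2\pi}(|P|^2+|Q|^2)\,du,$$
and Parseval's identity proves the claim.

Let $\Pi$ project onto the orthogonal complement $\mathcal W$ of $\operatorname{span}\{1,\xi\}$. Applying $\Pi$ only subtracts a combination of the two members with $l=0$. The projected members with $l\ge1$ therefore still have Gram matrix at least $\kappa I$.

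*Step 2: all variables.* Put $x_0=1$. We claim that, for complex $z_{kj}$,
$$E\Big|\sum_{k=1}^K\sum_{j=0}^pz_{kj}x_je^{\mathrm i\omega a_k^\top x}\Big|^2\ge\kappa^g\sum_{k,j}|z_{kj}|^2. \tag{S.5}$$
Decompose $L^2(P_x)$ as the $p$-fold tensor power of $\mathbb C1\oplus\mathbb C\xi\oplus\mathcal W$. Project onto the summands with exactly $g$ factors $\mathcal W$.

For the term $(k,j)$, this applies $\Pi$ to each of the $g$ factors in the support of $a_k$. The result lies in a single summand. That summand is determined by the support of $a_k$, and also by $j$ when $j\ge1$ is outside the support. Different summands are orthogonal. Within one summand, distinct terms are distinct members of the $g$-fold tensor power of the projected family in Step 1. That power has Gram matrix at least $\kappa^gI$, which proves (S.5).

*Step 3: integration over frequencies.* Write the rows of $\Delta$ as $(\delta_k^w,\delta_k^\sigma,\delta_k^\mu,\delta_k^\top)$. The Fourier transform of $\dot f_\circ[\Delta]$ in $y$ is
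$$\frac{e^{-t^2/2}}{K}\sum_k\Big\{\delta_k^w-\frac{t^2\delta_k^\sigma}{2}+\mathrm it(\delta_k^\mu+\delta_k^\top x)\Big\}e^{\mathrm it\beta_k^\top x}.$$
Let $t_0^2=qg/R'$, so that $1\le t_0^2\le7\mathcal E$. For $t\in[t_0/2,t_0]$, put $\omega=tR'/(q\sqrt g)$. Then $R'/(4q)\le\omega^2\le1$, and hence $\kappa^g\ge e^{-8\pi^2t_0^2}$. Plancherel's identity and (S.5) give
$$\|\dot f_\circ[\Delta]\|_{\mathcal H}^2\ge\frac{e^{-Ct_0^2}}{2\pi K^2}\sum_k\int_{t_0/2}^{t_0}\Big\{\Big(\delta_k^w-\frac{t^2\delta_k^\sigma}{2}\Big)^2+t^2(\delta_k^\mu)^2+t^2\|\delta_k\|^2\Big\}dt.$$
The functions $1$ and $u^2$ are linearly independent on $[1/2,1]$. After substituting $t=t_0u$, the sum of integrals is seen to be at least $c\|\Delta\|^2$. Finally, constants can be absorbed into the exponent because $\mathcal E\ge1$. ∎

*Proof of Theorem 3.* *Step 1: the moment map.* Take $C_0$ large enough that $r\le1/2$. On the ball of radius $r$ around $\theta^\circ$, all $K\pi_k$ and $\sigma_k^2$ lie in $[1/2,3/2]$. Second derivatives of $K\pi_k\phi_k$ in unit directions then have $\mathcal H$-norm at most $C$. By Cauchy–Schwarz over $k$,
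$$\|\dot f_\theta[\Delta]-\dot f_\circ[\Delta]\|_{\mathcal H}\le Cr\|\Delta\|/K.$$
We have $J=\dot f_\circ^*\dot f_\circ$ and $M(\theta)=J^{-1}\dot f_\circ^*f_\theta$. By Lemma 3, the operator $J^{-1}\dot f_\circ^*$ has norm at most $\sqrt{L_0}$. Integrating along a segment in the ball gives
$$\|M(\theta')-M(\theta)-(\theta'-\theta)\|\le\frac{Cr\sqrt{L_0}}{K}\|\theta'-\theta\|\le\frac{\|\theta'-\theta\|}{8\sqrt s}, \tag{S.6}$$
provided $C_0$ is large enough.

*Step 2: the noise.* For a unit vector $e$, let $X=e^\top\psi=\dot f_\circ[J^{-1}e]$. Since $f_\theta\le1$,
$$E_\theta X^2\le\|X\|_{\mathcal H}^2=e^\top J^{-1}e\le L_0.$$
Also, $|\dot f_\circ[\Delta]|\le CK^{-1}\sum_k(\|\Delta_{k\cdot}\|+|\delta_k^\top x|)$ and $\|J^{-1}e\|\le L_0$. Thus $Y=(X-EX)/\sqrt{L_0}$ has variance at most one and satisfies
$$P(|Y|>t)\le2e^{-t^2/B^2},\qquad B=C\sqrt{L_0/K}\ge1.$$
Splitting at $|Y|=B^2$ gives $E[Y^2e^{|Y|/B^2}]\le e+CB^2e^{-B^2/2}\le C$. Hence $Ee^{\lambda Y}\le e^{C\lambda^2}$ for $|\lambda|\le B^{-2}$.

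Put $Z=\bar\psi-M(\theta)$ and $u=K+\log p$. Apply Chernoff's bound on a $1/2$-net of the unit sphere of $\mathbb R^K$, which has at most $5^K$ points, and take a union bound over columns. Integrating the resulting tail bound gives
$$E\max_{j\notin\mathcal A}\|Z_{\cdot j}\|^2\le CL_0\{u/n+B^4u^2/n^2\}.$$
The variance bound gives $E\|Z_{\mathcal A}\|^2/\varrho^2\le L_0u/n$. So $\tau=\|Z\|_*$ satisfies $E\tau^2\le CL_0u/n$ whenever $n\ge B^4u$.

*Step 3: the errors.* By the definition of the estimator, $\|M(\widehat\theta)-M(\theta)\|_*\le2\tau$. The matrix $\widehat\theta-\theta$ is supported on $\mathcal A$ and at most $2s_2$ other columns. Restricting (S.6) to these columns gives
$$\|\widehat\theta-\theta\|\le4\tau\sqrt{\varrho^2+2s_2}\le8\tau\sqrt s.$$
Applying (S.6) to a single column then gives $\max_j\|\widehat\gamma_{\cdot j}-\gamma_{\cdot j}\|\le3\tau$.

For $n\ge B^4u$, these bounds prove parts 1 and 2, and also
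$$E\max_j\|\widehat\gamma_{\cdot j}-\gamma_{\cdot j}\|^2\le Lu/n.$$
For $n<B^4u$, all three statements are immediate. Indeed, the squared errors are at most $4r^2\le1$, while $L\ge B^4$ for large $C_0$. Part 3 follows from Markov's inequality, with threshold $\{Lu/(\varepsilon n)\}^{1/2}$. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 3 and $\mathcal E\le2m$. For the lower bounds, apply Theorem 2 twice: with $(\mathcal T,s_0)=(\mathcal S_1,s_1)$, and with $(\mathcal T,s_0)=(\mathcal S_1^c,s_2)$. In the second case, $p\ge4s^2$ gives $\log(|\mathcal T|/s_0)\ge\frac12\log p$. Replace $\Lambda(\theta)$ by the lower bound in Theorem 1. The condition on $n$ then makes the first term in each minimum the smallest. ∎
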